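# Learning the Fastest Available Clients from Rentals Alone: Minimax Dynamic Regret under a Budget Constraint

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In each epoch of synchronous federated learning, a server rents at least $n$ available clients and waits for the slowest. Su et al. bound the dynamic regret of this choice by the path length of the optimal selection. That length can be linear in the horizon merely because clients come and go. We ask what is possible when only changes in the clients' *speed ranking* are charged, availability is arbitrary, and only rented clients reveal their latency.

Consider $M$ clients, $T$ epochs, $P$ single-client moves in the ranking, and a budget for $B$ extra rentals. For all $2\le n\le M/2$, we show that the minimax dynamic regret is

$$\min\Big\{T,\ \min\{\sqrt{MT},M^2\}+\min\big\{\sqrt{PTM/n},\ \sqrt{PT}+PTM/B\big\}\Big\},$$

up to a factor $O(\log^3(MT))$. The factor is constant when $T\ge(M+P)M^2$. For a fixed ranking, two rentals per epoch thus attain the same rate as an unlimited budget. General bandit bounds are vacuous in this setting until $T$ is of order $M^2$. The main algorithm takes exponential time.

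**CCS CONCEPTS:** Theory of computation → Online learning theory; Networks → Network algorithms.

**KEYWORDS:** federated learning, client selection, dynamic regret, sleeping bandits, budget

## 1 INTRODUCTION

An epoch of synchronous federated learning ends when its slowest participant finishes, so client selection governs training time. The FedL framework of Su et al. [1] treats selection as an online problem. The server rents at least $n$ available clients per epoch, respects a long-term budget, and is compared with the best decision in every epoch.

Three features make this comparison difficult. *First*, availability changes, so the best selection can change in every epoch even if no client ever overtakes another. *Second*, data volumes, bandwidth and iteration counts vary, so latencies measured in different epochs need not be comparable. *Third*, measuring a client requires renting it, which costs money and may delay the epoch.

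The guarantee stated in [1] depends on the path length of the per-epoch optimum, which the first feature can make linear in $T$. Its gradient step also uses the latencies of clients that were not rented. We therefore ask how much regret is unavoidable when only changes of relative speed are charged, and how much of it the budget can remove. Our contributions are as follows.

- We determine the minimax dynamic regret in all five parameters $M,n,T,P,B$, up to logarithmic factors (Theorem 4).
- We give an algorithm whose regret for a fixed ranking is $\widetilde O(\sqrt{MT})$ with only two rentals per epoch. The best bound we know how to derive from earlier methods is $O(\min\{T,M^2\})$.
- We show that, up to logarithmic factors, spare budget helps only to detect changes in the ranking, and we give the full trade-off.
- We obtain a result on online selection. One comparison per round suffices to predict the minimum of each of an arbitrary sequence of subsets with $\widetilde O(M)$ mistakes in total (Corollary 1).

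**Roadmap.** Sec. 2 discusses earlier work and Sec. 3 defines the problem. Sec. 4 gives the algorithms and Sec. 5 analyzes them. Sec. 6 compares the rates and Sec. 7 concludes. The longer proofs are in the appendices.

## 2 RELATED WORK

**Changing Availability.** Kleinberg et al. [2] compete with the best ranking in adversarial sleeping bandits. They obtain regret $O(M\sqrt{T\log M})$ by weighting all $M!$ rankings. For sets of size $n$, the slate algorithm of Kale et al. [3], applied to the same policies, gives $O(M\sqrt{nT\log M})$ for summed latency. Huang et al. [4] treat semi-bandits with adversarial availability, but with stochastic rewards.

**Learning from Comparisons.** Contextual dueling bandits [5] also lead to a bound of order $M\sqrt{T\log M}$ for rankings. The gap-dependent bounds for sleeping dueling bandits [6] sum over all pairs of items. Generalized sorting [7] restricts the allowed comparisons, and evolving-data models [8] let the order drift. In those two models the algorithm chooses when to make each allowed comparison.

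**Borrowed Techniques.** Exploring on a random subset of rounds comes from apple tasting [9] and label-efficient prediction [10]. We use weighted majority [11] over experts indexed by the times at which they are corrected, an idea of Ben-David et al. [12]. Our experts combine the perceptron potential argument, Wald's sequential test, and dyadic search as in noisy sorting [13]. The lower bound adapts hidden-change arguments [9, 14].

**Comparison with Related Work.** The bounds in [2, 3, 5] pay one factor $M$ for describing a ranking and another for searching among the available clients, both under the square root. We remove the second factor when the latencies follow the ranking. The new ingredient is that, for lists of $s$ clients, only $\widetilde O(M/s)$ bits of advice are needed to turn random comparisons into reliable conclusions about individual clients.

## 3 SYSTEM MODEL AND PROBLEM FORMULATION

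### 3.1 System Model

There are $M$ clients and $T$ epochs, and $2\le n\le M/2$. In epoch $t$ the server sees the available set $\mathcal E_t$, with $|\mathcal E_t|\ge n$, and rents a set $S_t\subseteq\mathcal E_t$ with $|S_t|\ge n$. Rentals have unit price, and the total budget is $nT+B$.

We study the selection problem alone. The iteration count of [1] is absorbed into the latencies, and its convergence constraints are not modeled.

**Table 1: Summary of Notations**

| Symbol | Meaning |
|---|---|
| $\mathcal E_t,\ S_t$ | available and rented clients in epoch $t$ |
| $S_t^*$ | the $n$ fastest clients of $\mathcal E_t$ |
| $P,\ B$ | bounds on moves and on extra rentals |
| $K$ | $M+P$ |
| $d,\ \Lambda$ | $\lceil\log_2K\rceil$ and $\ln(MT)$ |

### 3.2 Latency

Client $k\in\mathcal E_t$ has latency $\tau_{t,k}\in[0,1]$. After renting, the server observes the latencies on $S_t$ only. Ties are broken by client index, so "faster" is a strict order.

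A *ranking* orders all $M$ clients from fastest to slowest. A *move* removes one client from a ranking and reinserts it anywhere. An instance has *drift at most $P$* if there are rankings $\sigma_1,\dots,\sigma_T$ such that:

- $\sigma_t$ agrees with the order of the latencies on $\mathcal E_t$;
- passing from each ranking to the next takes at most $P$ moves in total.

Every instance has finite drift. Changes of availability are free, as are changes of latency that preserve the order.

### 3.3 Problem Formulation

An algorithm may be randomized and knows $M,n,T,P,B$. It must satisfy $\sum_t(|S_t|-n)\le B$ on every run. Its dynamic regret is

$$Reg=\mathbb E\sum_{t\le T}\Big(\max_{k\in S_t}\tau_{t,k}-\max_{k\in S_t^*}\tau_{t,k}\Big).$$

Let $Reg^*$ be the minimax regret over instances of drift at most $P$, fixed in advance. Define

$$\Psi_0=\min\{\sqrt{MT},M^2\},\qquad \Psi_1=\min\Big\{\sqrt{PTM/n},\ \sqrt{PT}+\frac{PTM}{B}\Big\},$$

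and $\Psi=\min\{T,\Psi_0+\Psi_1\}$. We set $\Psi_1=0$ if $P=0$, and otherwise read division by zero as $+\infty$. Since $\Psi_1\ge\sqrt{PT}$, the upper bounds are trivial for $P>T$. We assume $P\le T$ when proving them, so $d=O(\Lambda)$.

**Challenges.** A proposed selection may miss just one fast client among $s$ candidates. A random comparison involves that client with probability about $1/s$. Learning a ranking can require order $M\log M$ observed errors, so the direct approach pays $sM\log M$. We must avoid this product.

## 4 CLIENT SELECTION ALGORITHMS

### 4.1 Algorithmic Overview

The main algorithm, TRIM, shortens the list of undecided clients through $O(\log M)$ levels. Each level takes a weighted vote among experts called *certifiers*. Longer lists make errors harder to observe, but need a smaller class of certifiers, and the two effects cancel. A second algorithm, TABLE, handles very long horizons.

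Whenever an algorithm names fewer than $n$ clients to rent, it adds arbitrary available clients to reach $n$.

### 4.2 Problem Reformulation

**Lemma 1.** There are injective maps $\varphi_t$ from the clients to $\{1,\dots,K\}$ that induce $\sigma_t$, such that $\varphi_t(k)$ changes only when $k$ is moved.

*Proof.* Start with the list $\sigma_1$. At each move, leave a dead copy of the client in place. Insert a live copy immediately after its new live predecessor, or at the front if it has none. The final list has at most $K$ entries. Let $\varphi_t(k)$ be the final index of the copy of $k$ that is live in epoch $t$. □

We call $\varphi_t(k)$ the *position* of $k$.

Define sizes $1=s_0<s_1<\dots<s_\ell=M$ by $s_{j-1}=s_j-\lceil s_j/20\rceil$. Then $\ell=O(\log M)$ and $s_{j-1}\ge s_j/2$.

Level $j$ receives a list $L$ of size $s\in(s_{j-1},s_j]$ and a target $m\in\{0,\dots,s\}$. It *trims* $s-s_{j-1}\le\lceil s/20\rceil$ clients from the list:

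- If $m\le s/2$, the trimmed clients are rejected.
- If $m>s/2$, they are accepted, and $m$ decreases by their number.

The level *fails* if it rejects one of the $m$ fastest clients of $L$, or accepts any other client.

Start with $(L,m)=(\mathcal E_t,n)$, and accept the last remaining client if its target is $1$. This produces a set $\widehat S_t$ of $n$ clients. If no level fails, then $\widehat S_t=S_t^*$ by induction over the levels.

### 4.3 Online Learning Algorithm

A certifier of level $j$ is specified by a string of at most

$$H_j=P+\lfloor 2560Kd^2/s_j\rfloor$$

*hints*. Each hint is $(t,k)$, $(t,+)$ or $(t,-)$, for an epoch $t$ and a client $k$. The class $\mathcal C_j$ contains all such strings, so $\ln|\mathcal C_j|=O(H_j\Lambda)$.

For each client $k$, a certifier stores:

- a dyadic interval $I_k\subseteq\{1,\dots,2^d\}$, intended to contain $\varphi_t(k)$;
- a real number $u_k$, estimating whether $\varphi_t(k)$ is in the left half of $I_k$;
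- two counters $z_k^+$ and $z_k^-$.

To *reset $k$ to $I$* means to set $I_k=I$, $u_k=1/2$ and $z_k^\pm=0$. Initially every client is reset to the whole range. A hint $(t,k)$ resets $k$ to the whole range at the start of epoch $t$.

The certifier *claims* that $a$ is faster than $k$ if $I_a$ lies entirely to the left of $I_k$. On input $(L,m)$ with $m\le s/2$, it *votes for* $k\in L$ if it claims that at least $3s/5-1$ clients of $L$ are faster than $k$. When $m>s/2$, replace "faster" by "slower". It is *idle* if it votes for fewer than $s/5$ clients.

An interval with more than one point is *crowded* if it equals $I_k$ for at least $s/(10d)$ clients $k\in L$. Put $Z=2\ln(K(d+1)T)$.

**Algorithm 1: Certifier update in epoch $t$, given $L$ and a compared pair $h_0,h_1\in L$**

1. If no interval is crowded, stop. Otherwise take the first crowded interval $I$ in a fixed order, and let $G=\{k\in L:I_k=I\}$.
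2. For each hint $(t,\pm)$, add $\pm1/16$ to $u_k$ for all $k\in G$. Let $\hat p$ be the resulting average of $u_k$ over $G$.
3. Stop unless $h_0,h_1\in G$. Put $k=h_1$. Set $Y=1$ if $h_0$ is faster than $k$, $Y=1/2$ if $h_0=k$, and $Y=0$ otherwise.
4. Add $Y-\hat p-1/8$ to $z_k^+$, and add $\hat p-Y-1/8$ to $z_k^-$.
5. If $z_k^+\ge Z$, reset $k$ to the right half of $I$. Otherwise, if $z_k^-\ge Z$, reset $k$ to the left half.

TRIM has parameters $\gamma\in(0,1]$ and $\omega\in[0,1]$. Let

$$\beta_j=\tfrac14\max\{\omega,\min\{1,n/s_j\}\}.$$

Every certifier starts with weight $1$.

**Algorithm 2: TRIM in epoch $t$**

1. Compute $\widehat S_t$ as in Sec. 4.2. Each level trims the clients with the largest total weight of votes, breaking ties by index.
2. With probability $\gamma$, draw a level $j$ uniformly from $\{1,\dots,\ell\}$. If no level is drawn, or the drawn level was not used in step 1, rent $\widehat S_t$ and end the epoch.
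3. Otherwise *explore* level $j$. Draw $h_0,\dots,h_{n-1}$ independently and uniformly from its input list $L$, and rent them. Independently, with probability $\omega$, also rent the rest of $\mathcal E_t$.
4. At level $j$, give weight zero to each certifier with a claim contradicted by the observed order. Multiply the weight of each idle certifier by $1-\beta_j$.
5. Run Algorithm 1 for every certifier of level $j$.

### 4.4 Algorithm for Long Horizons

TABLE keeps at most one recorded order for each pair of clients. After each epoch, while some observed pair contradicts its record, it raises an *alarm* and erases every record involving either of the two clients. It then records all observed pairs.

**Algorithm 3: TABLE in epoch $t$, with parameter $\lambda\in[0,1]$**

1. If some pair in $\mathcal E_t$ has no record, rent that pair.
2. Otherwise, if the records on $\mathcal E_t$ contain a cyclic triangle, rent a uniformly random pair of that triangle.
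3. Otherwise the records order $\mathcal E_t$ linearly. Let $\widehat S_t$ be the first $n$ clients. Audit with probability $\lambda$, and otherwise rent $\widehat S_t$.

There are two variants. A *wide* audit rents all of $\mathcal E_t$. A *narrow* audit rents a uniform subset of $\mathcal E_t\setminus\widehat S_t$ of size $a=\min\{\lfloor n/2\rfloor,|\mathcal E_t|-n\}$, together with an independent uniform subset of $\widehat S_t$ of size $n-a$.

## 5 THEORETICAL ANALYSIS

*First*, Lemmas 2–4 show that each level has a good certifier and that failures remove weight. *Second*, Theorems 1 and 2 analyze the two algorithms. *Third*, Theorem 3 gives the lower bound. *Last*, Theorem 4 enforces the budget and combines these results.

Call a certifier *sound* if $\varphi_t(k)\in I_k$ for all $k$ throughout the run.

**Lemma 2.** A sound certifier with no crowded interval is not idle.

*Proof.* By symmetry, suppose $m\le s/2$. Let $x$ be the position of the client of rank $\rho=\lceil7s/10\rceil-1\ge1$ in $L$. At most $d$ dyadic intervals contain both $x$ and $x+1$, so fewer than $s/10$ clients of $L$ hold such an interval.

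Hence at least $\rho-s/10\ge3s/5-1$ clients have intervals within $\{1,\dots,x\}$. At least $s-\rho-s/10>s/5$ clients have intervals entirely to the right of $x$, and each of them receives a vote. □

**Lemma 3.** For each level $j$ there is a certifier $c_j^*\in\mathcal C_j$, depending on the run, with two properties:

1. It is sound with probability at least $1-1/T$.
2. The number $N_j$ of explorations of level $j$ at which it has a crowded interval satisfies $\mathbb EN_j=O(K\Lambda^4)$.

*Proof.* See Appendix A. □

**Lemma 4.** Suppose level $j$ fails in epoch $t$. Conditional on the past and on exploring level $j$, the expected fraction of its total weight removed is at least $\beta_j/200$. Here the fraction is defined as $1$ if the total weight is already zero.

*Proof.* If idle certifiers hold at least half the weight, the fraction is at least $\beta_j/2$.

Otherwise let $v_k$ be the fraction of weight voting for $k$. Then $\sum_kv_k\ge s/10$. The $\lceil s/20\rceil$ largest values of $v_k$ are all at least $1/20$, since otherwise the sum would be less than $s/20+s/20$. So a wrongly trimmed client $k^*$ has $v_{k^*}\ge1/20$.

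By symmetry, suppose $m\le s/2$. At most $s/2-1$ clients of $L$ are faster than $k^*$. Each certifier voting for $k^*$ therefore claims falsely that at least $s/10$ clients are faster than $k^*$. With probability at least $1/10$, the client $h_0$ is one of them.

Independently of $h_0$, the client $k^*$ appears among $h_1,\dots,h_{n-1}$, or all of $\mathcal E_t$ is rented, with probability at least

$$\max\{\omega,\ 1-(1-1/s)^{n-1}\}\ge\beta_j.$$

If both events occur, the certifier loses its weight. Multiplying the three factors gives $\beta_j/200$. □

**Theorem 1.** Let $\theta=\max\{\omega,n/M\}$. TRIM satisfies

$$\mathbb E\,\#\{t:\widehat S_t\ne S_t^*\}=O\Big(\frac{\Lambda^6K+\Lambda^3P/\theta}{\gamma}\Big).$$

*Proof.* Fix a level $j$. Let $\Delta_t$ be the fraction of its weight removed in epoch $t$, with $\Delta_t=0$ when it is not explored.

If $c_j^*$ is sound, its claims are never contradicted. By Lemma 2 its final weight is then at least $(1-\beta_j)^{N_j}\ge e^{-2\beta_jN_j}$. The final total weight is at most $|\mathcal C_j|e^{-\sum_t\Delta_t}$, so

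$$\sum_t\Delta_t\le\ln|\mathcal C_j|+2\beta_jN_j.$$

If $c_j^*$ is not sound, the sum is at most $T$. By Lemma 3 this case adds at most $1$ to its expectation.

Whether level $j$ fails is determined before the random draws of the epoch. If it fails, it is explored with probability $\gamma/\ell$. By Lemma 4, its expected number of failures is at most

$$\frac{200\ell}{\gamma}\Big(\frac{\ln|\mathcal C_j|+1}{\beta_j}+2\,\mathbb EN_j\Big).\tag{1}$$

We have both $\beta_j\ge\theta/4$ and $\beta_j\ge1/(4s_j)$. The list size therefore cancels:

$$\frac{\ln|\mathcal C_j|+1}{\beta_j}=O\Big(\frac{\Lambda(P+Kd^2/s_j)}{\beta_j}\Big)=O\big(\Lambda P/\theta+\Lambda^3K\big).$$

Insert this and Lemma 3 into (1), and sum over the $\ell=O(\Lambda)$ levels. □

The proof never uses that the initial target equals the sample size. Taking samples of size two, $\gamma=1$ and $\omega=P=0$ gives the following.

**Corollary 1.** Fix an unknown order on $M$ items. In each of $T$ rounds, a learner receives a subset and a number $m$, predicts the $m$ smallest items of the subset, and then compares one pair within it. It receives no other feedback. There is a learner that errs in $O(M\log^6(MT))$ rounds in expectation.

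**Theorem 2.** TABLE runs in polynomial time. Its regret is at most

$$2KM+3P+\lambda T+\frac{P}{\lambda\theta'},$$

where $\theta'=n/(6M)$ for narrow audits and $\theta'=1$ for wide audits. The last term is omitted when $P=0$.

*Proof.* See Appendix B. □

**Theorem 3.** $Reg^*=\Omega(\Psi)$.

*Proof.* See Appendix C. □

**Theorem 4.** There are absolute constants $c,C>0$ such that, for all $2\le n\le M/2$, $T\ge1$ and $P,B\ge0$,

$$c\,\Psi\le Reg^*\le C\,\Psi\ln^3(MT).$$

If $T\ge(M+P)M^2$, then $Reg^*=\Theta(\Psi)$, and this order is attained in polynomial time.

*Proof.* The lower bound is Theorem 3. An epoch costs at most $1$, and costs nothing when $S_t=S_t^*$. If a probability chosen below exceeds $1$, the asserted bound exceeds $T$ and holds trivially.

*Without extra rentals.* Run TRIM with $\omega=0$ and $\gamma=\Lambda^3\sqrt{(M+PM/n)/T}$. Exploration costs at most $\gamma T$, so Theorem 1 gives regret

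$$O\big(\Lambda^3(\sqrt{MT}+\sqrt{PTM/n})\big).$$

TABLE with narrow audits and $\lambda=\sqrt{PM/(nT)}$ has regret $O(KM+\sqrt{PTM/n})$.

*With extra rentals.* Suppose $P\ge1$ and $B>0$, and put

$$\lambda=\min\{\sqrt{P/T},\ B/(3MT)\}.$$

Run TRIM with $\gamma=\Lambda^3\sqrt{K/T}$ and $\omega=\lambda/\gamma$, or run TABLE with wide audits. In either case, the number $J$ of wide rentals is dominated by a binomial variable with parameters $T,\lambda$. Thus

$$\Pr(J>3\lambda T)\le 8^{-\lambda T}\,\mathbb E2^J\le(e/8)^{\lambda T}\le e^{-\lambda T}.$$

If a wide rental would bring the count above $3\lambda T$, rent arbitrary $n$-sets from then on. This uses at most $3\lambda TM\le B$ extra rentals on every run. It adds at most $Te^{-\lambda T}\le P/\lambda$ to the regret. Finally, $P/\lambda\le\sqrt{PT}+3PTM/B$.

Choosing the better variant of each algorithm gives

$$Reg^*=O\big(\Lambda^3(\sqrt{MT}+\Psi_1)\big)\qquad\text{and}\qquad Reg^*=O(KM+\Psi_1).\tag{2}$$

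The first bound suffices if $T\le M^3$, since then $\Psi_0=\sqrt{MT}$. It also suffices if $P\ge M$, since then $\sqrt{MT}\le\Psi_1$. In the remaining case $KM\le2M^2=2\Psi_0$, and the second bound suffices.

If $T\ge KM^2$, then $\Psi_0=M^2$ and $PM\le\sqrt{PT}\le\Psi_1$. The second bound in (2), together with $Reg^*\le T$, gives $O(\Psi)$. □

## 6 PERFORMANCE EVALUATION

This comparison is analytical, and we report no experiments. Logarithmic factors are suppressed.

**Fixed Ranking.** Two baselines apply when $P=0$. Comparing every pair once costs $O(M^2)$. The slate bound $M\sqrt{nT}$ of [3] also applies: the $n$ fastest clients minimize every order statistic, so regret in the maximum is at most regret in the sum.

| Horizon | Best baseline | Minimax regret, any $B$ |
|---|---|---|
| $T\le M$ | $T$ | $T$ |
| $M\le T\le M^2$ | $T$ | $\sqrt{MT}$ |
| $M^2\le T\le M^3$ | $M^2$ | $\sqrt{MT}$ |
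| $T\ge M^3$ | $M^2$ | $M^2$ |

Average regret thus becomes small after about $M$ epochs, whereas the baselines need about $M^2$.

**Impact of Budget.** The budget enters only through the drift term, which has three regimes.

| Extra rentals | Order of $\Psi_1$ |
|---|---|
| $B\le\sqrt{PTMn}$ | $\sqrt{PTM/n}$ |
| $\sqrt{PTMn}\le B\le M\sqrt{PT}$ | $PTM/B$ |
| $B\ge M\sqrt{PT}$ | $\sqrt{PT}$ |

## 7 CONCLUSION

We determined, up to logarithmic factors, the dynamic regret of budgeted client selection under arbitrary availability when only rented clients are observed. The rate for learning the ranking depends on neither the cohort size nor the budget. The rate for tracking it depends on both.

Two questions remain open. TRIM maintains exponentially many certifiers, and we do not know whether its rate is attainable in polynomial time. We have also not determined the exact logarithmic factors for $T<(M+P)M^2$.

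## Appendix A

**Proof of Lemma 3.**

We construct the hints of $c_j^*$ during the run, using the true positions. Let $b_k=1$ if $\varphi_t(k)$ is smaller than the midpoint of $I_k$, and let $b_k=0$ otherwise.

- Give the hint $(t,k)$ whenever $k$ is moved between epochs $t-1$ and $t$.
- In step 2 of Algorithm 1, let $p$ be the average of $b_k$ over $G$. While $|\hat p-p|>1/16$, give the hint $(t,\pm)$ that moves $\hat p$ toward $p$.

The hints of epoch $t$ do not depend on its sample $h_0,\dots,h_{n-1}$. On every run, the certifier whose fixed string equals the resulting string has exactly the states of this construction.

Call the time from a reset of a client until its next reset, or the end of the run, a *phase*. There are at most $K$ resets to the whole range, each followed by at most $d$ halvings. So there are at most $K(d+1)$ phases. By Lemma 1, $b_k$ is constant within a phase.

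*Step 1: the string belongs to $\mathcal C_j$.* Consider the potential $\sum_k(u_k-b_k)^2$. Each reset, including the initial ones, adds at most $1/4$. Each hint $(t,\pm)$ decreases the potential by

$$|G|\Big(\frac{|\hat p-p|}{8}-\frac1{256}\Big)>\frac{|G|}{256}.$$

Since $|G|\ge s/(10d)\ge s_j/(20d)$, the number of these hints is at most

$$\frac{K(d+1)}4\cdot\frac{256\cdot20d}{s_j}\le\frac{2560Kd^2}{s_j}.$$

Together with at most $P$ move hints, this gives at most $H_j$ hints on every run.

*Step 2: drift of the counters.* Condition on the past and on $h_0,h_1\in G$. The two clients are then independent and uniform on $G$. If $h_1=k$ has rank $\rho$ in $G$, the conditional mean of $Y$ is

$$q_k=(\rho-1/2)/|G|.$$

The clients with $b_k=1$ are the $p|G|$ fastest in $G$. Hence $q_k<p$ if $b_k=1$, and $q_k>p$ otherwise. Summing over the ranks gives

$$\frac1{|G|}\sum_{k\in G}|q_k-p|=\frac{p^2+(1-p)^2}{2}\ge\frac14.\tag{3}$$

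Call $z_k^-$ the *correct* counter if $b_k=1$, and $z_k^+$ the correct counter if $b_k=0$. The other counter is *wrong*. Since $|\hat p-p|\le1/16$, given $h_1=k$:

- the increment of the wrong counter has mean at most $-1/16$;
- the increment of the correct counter has mean at least $|q_k-p|-3/16$.

Each increment lies in an interval of length $1$ and is less than $1$.

*Step 3: soundness.* By Hoeffding's lemma, an increment $X$ of a wrong counter satisfies, conditionally,

$$\mathbb Ee^{X/2}\le e^{-1/32+1/32}=1.$$

Within a phase, $e^{z/2}$ for the wrong counter $z$ is therefore a nonnegative supermartingale starting at $1$. By the maximal inequality, this counter reaches $Z$ with probability at most $e^{-Z/2}$, conditional on the history at the start of the phase.

List the phases in order of creation and take a union bound. The probability that any wrong counter reaches $Z$ is at most $K(d+1)e^{-Z/2}=1/T$. If none does, every halving keeps the true position, and the certifier is sound.

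*Step 4: few crowded explorations.* Every counter ends its phase below $Z+1$. On every run, the sum of all increments of correct counters is therefore at most $K(d+1)(Z+1)$.

At an exploration with a crowded interval, both $h_0$ and $h_1$ lie in $G$ with probability at least $(10d)^{-2}$. Given this event, (3) shows that the correct counter of $h_1$ increases by at least $1/16$ in expectation. Thus

$$\frac{\mathbb EN_j}{1600d^2}\le K(d+1)(Z+1),$$

which gives $\mathbb EN_j=O(K\Lambda^4)$. □

## Appendix B

**Proof of Theorem 2.**

If a record for $\{i,k\}$ is contradicted, then $i$ or $k$ has moved since it was written. Charge the alarm to that move. The alarm erases all records of that client that predate the move, so the move is never charged again. There are therefore at most $P$ alarms.

Every epoch of type 1 fills an empty record. There are $\binom M2$ empty records initially, and each alarm creates at most $2M$ more. So there are at most $2KM$ such epochs.

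In an epoch of type 2, at least one record of the triangle is false. An alarm occurs with probability at least $1/3$, so the expected number of these epochs is at most $3P$.

Consider an epoch of type 3 with $\widehat S_t\ne S_t^*$. Some record between a client $i\in\widehat S_t$ and a client $k\in\mathcal E_t\setminus\widehat S_t$ is false. A wide audit rents both. A narrow audit rents $i$ with probability at least $1/2$, and independently rents $k$ with probability at least $\lfloor n/2\rfloor/M\ge n/(3M)$.

An alarm thus occurs with probability at least $\lambda\theta'$, and the expected number of such epochs is at most $P/(\lambda\theta')$. The audits themselves cost at most $\lambda T$ in expectation. □

## Appendix C

**Proof of Theorem 3.**

Clients $1,\dots,n-1$ are always available and have latency $0$. Every rental must include another client, and the optimal latency is the smallest latency among the other available clients.

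*The common construction.* Use $Q$ blocks. Each has $b$ segments, and each segment has $r$ epochs. Besides the first $n-1$ clients, an epoch offers one *reference* of latency $1/2$ and the block's $\kappa$ *candidates*, normally of latency $1$.

Independently in each block, nothing changes with probability $1/2$. Otherwise a uniformly random candidate has latency $1/4$ from the start of a uniformly random segment until the end of the block. Any leftover epochs offer only the first $n-1$ clients and a reference.

Let $R$ be an algorithm's expected regret on this random instance, and put

$$y=\min\Big\{\frac{4R}{Q},\ \frac{4nR+2B}{Q\kappa}\Big\}.$$

We claim that

$$R\ge Qb/128\qquad\text{or}\qquad Ry\ge Qbr/128.\tag{4}$$

Fix a block, the earlier blocks and the algorithm's random seed. Consider the run in which this block has no change. In that run, let $X$ count the block's epochs in which some candidate is rented, let $V$ count its extra rentals, and let $y_i$ count its segments in which candidate $i$ is rented. Then

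$$\sum_iy_i\le\min\{\kappa X,\ nX+V\}.$$

This run occurs with probability $1/2$ and costs $X/2$ in the block. Summing over blocks gives $\sum\mathbb EX\le4R$ and $\sum\mathbb EV\le2B$. The mean of $y_i$ over blocks, candidates and randomness is therefore at most $y$.

If candidate $i$ changes, the algorithm follows the unchanged run until it next rents $i$. Until then it pays at least $1/4$ per epoch after the change. The $b-y_i$ segments in which the unchanged run does not rent $i$ form at most $y_i+1$ consecutive stretches. Summed over the possible starting segments, a stretch of length $g$ contributes at least $g^2/2$ segments of delay.

By Cauchy–Schwarz, the total delay is at least $f(y_i)/2$ segments, where

$$f(v)=\frac{\max\{b-v,0\}^2}{v+1}.$$

Each pair of a candidate and a starting segment has probability $1/(2\kappa b)$. The function $f$ is convex and nonincreasing, so Jensen's inequality gives

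$$R\ge\frac{Qr}{16b}f(y).$$

If $y>b/2$, the definition of $y$ gives $R>Qb/8$. Otherwise $R(y+1)\ge Qbr/64$. The cases $y\le1$ and $y>1$ then give the two alternatives in (4).

*Learning a fixed ranking.* Take $\kappa=1$ and

$$Q=\min\{\lfloor M/4\rfloor,T\},\qquad b=\min\{\lfloor M/4\rfloor,\lfloor T/Q\rfloor\},\qquad r=\lfloor T/(Qb)\rfloor.$$

Each block has its own candidate. There are $b$ references, shared by all blocks, and segment $j$ offers reference $j$. This uses at most $n-1+M/2\le M$ clients.

Rank the references in the order $1,\dots,b$. Put a candidate that changes in segment $j$ before reference $j$ and after all earlier references. Put unchanged candidates last. This single ranking agrees with every epoch, so the drift is zero.

We have $Qbr\ge T/2$, $Qb=\Omega(\min\{M^2,T\})$ and $y\le4R/Q$. For every budget, (4) gives

$$R=\Omega(\min\{Qb,\sqrt{QT}\})=\Omega(\min\{T,\Psi_0\}).$$

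*Tracking a changing ranking.* Let $1\le P\le T$. Use one reference and the same $\kappa=M-n\ge M/2$ candidates throughout. Take

$$Q=\lceil P/2\rceil,\qquad b=\lfloor T/Q\rfloor,\qquad r=1.$$

A change takes one move, and undoing it for the next block takes another. The drift is at most $2Q-1\le P$.

Since $Qb\ge T/2$, (4) gives either $R=\Omega(T)$, or both

$$R^2=\Omega(PT)\qquad\text{and}\qquad R(nR+B)=\Omega(PTM).$$

In the latter case,

$$R=\Omega\big(\sqrt{PT}+\min\{\sqrt{PTM/n},\ PTM/B\}\big)=\Omega(\Psi_1).$$

For $P>T$, the construction for $P=T$ already gives $R=\Omega(T)$.

In each construction, some fixed instance has regret at least the average $R$. The larger of the two lower bounds is $\Omega(\Psi)$. □
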